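# Implicit Bias of Gradient Descent for Deep Residual Networks from Random Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the asymptotic implicit bias of deep ReLU residual networks with biases, trained from random initialization under the exponential loss, without any assumption on the trajectory. The theory of Cai et al. (2025) for non-homogeneous networks applies once training reaches *strong separability*, which they verify along training only in a two-layer example. We prove that gradient flow reaches it with high probability at every depth and on every dataset of pairwise non-parallel unit inputs. The parameters then converge in direction to a Karush–Kuhn–Tucker (KKT) point of the margin problem for the network with all skip connections and biases removed. The limiting margin is within a width-independent factor of the global optimum. The branch outputs start at zero, and the inner weights have either fan-in scale and large width, or large scale and polynomial width. The proof uses a margin normalized by the distances that the layers have traveled, together with the fact that a random ReLU branch can reproduce its own skip connection on any $n$ points.

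## 1 Introduction

An overparameterized network can fit its training set in many ways, and the optimizer decides which of them is found. For *homogeneous* networks this *implicit bias* has a precise description. Once the risk on $n$ samples is below $1/n$, gradient flow (GF) converges in direction to a KKT point of a margin maximization problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). This hypothesis, *weak separability*, is met by wide networks shortly after random initialization, so the theory describes entire training runs.

Residual networks are not homogeneous, and their implicit bias was raised as an open question by Ji and Telgarsky (2020) and Vardi (2023). Cai et al. (2025) showed that a near-homogeneous network is asymptotically governed by its part of highest degree, its *homogenization*. Their hypothesis, *strong separability*, requires the margin at some time to exceed a worst-case bound on all terms of lower degree.

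For a residual network, the terms of lower degree include every path through a skip connection. Strong separability therefore says that training has already made the skip connections secondary. This does not follow from fitting the data (Example 3.3). It is also beyond the reach of analyses near initialization, where the skip connections carry most of the signal. Cai et al. verify it along training for one two-layer network on symmetric, linearly separable data, and that network remains a linear function of its input throughout. Whether deep residual networks reach strong separability was left open.

**Contributions.** We prove that they do, for ReLU residual networks with any number of blocks and with all weights and biases trained. We use Gaussian weights and set the last layer of each branch to zero. With high probability (Theorem 4.2):

1. GF reaches strong separability, and the risk tends to zero.
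2. GF converges in direction to a KKT point of the margin problem for the plain network, which has no skip connections or biases.
3. The limiting margin is within a factor of the global optimum that does not depend on the branch width.

Thus a network that initially consists of its skip path alone ends up not needing it. We also bound the test error at all late times (Corollary 4.3) and treat gradient descent (GD) with a small constant stepsize (Theorem 5.1).

The main restriction is a scale condition that is exponential in the depth. With $L$ blocks and a residual stream of dimension $d$, the inner weights must have scale $d^{\Omega(L)}$. Under fan-in initialization this is a condition on the branch width. If the scale is chosen freely, all widths are polynomial.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\partial$ for the Clarke subdifferential, and $\sigma(z)=\max\{z,0\}$. The relation $a\asymp b$ means that $a/b$ is eventually bounded above and below by positive constants independent of time.

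### 1.1 Related Works

**Homogeneous Networks.** Soudry et al. (2018) treated linear predictors. Lyu and Li (2020) derived margin monotonicity from Euler's identity, and our main estimate develops the layerwise form of their argument. Balancedness of the layers is due to Du, Hu and Lee (2018). For two-layer homogeneous networks, Telgarsky (2022) combined an initial kernel phase with margin monotonicity to obtain guarantees at all later times. We borrow this two-phase plan. The new difficulty is that the second phase has no exact Euler identity.

**Non-homogeneous Networks.** Cai et al. (2025) is the closest work, and we use their rates and directional convergence after verifying their hypothesis. Their KKT theorem assumes a continuously differentiable network, so we prove the ReLU case separately. Nacson et al. (2019) showed that optimal solutions for sums of homogeneous models can discard the summands of low degree. Kunin et al. (2023) treated quasi-homogeneous models, and Katzhendler, Yehudai and Vardi (2026) treated state space models, in both cases under convergence assumptions. Do, Jentzen and Kuckuck (2026) proved directional convergence for all definable $C^1$ objectives. Their theorem does not identify the limit or show that it has positive margin.

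**Training from Random Initialization.** Wide residual networks fit the data and can generalize while staying near initialization (Du et al., 2019; Frei, Cao and Gu, 2019). Our first phase is an argument of this kind. Under the exponential loss, however, the weights of a fixed network eventually leave every bounded set, and our results concern what happens then.

## 2 Preliminaries

**Residual Networks.** The data are $(x_i,y_i)_{i=1}^n$, with $x_i\in\mathbb R^{d_0}$, $\|x_i\|=1$ and $y_i\in\{\pm1\}$. The network has $L\ge1$ blocks:
$$
h^0=Ex,\qquad z^l=U_lh^{l-1}+b_l,\qquad h^l=h^{l-1}+V_l\sigma(z^l)+c_l,\qquad f(\theta;x)=w^\top h^L+c_{L+1}.\tag{1}
$$
Here $h^l\in\mathbb R^d$ and $z^l\in\mathbb R^m$. The parameter $\theta$ consists of the biases and the $M:=2L+2$ *weight layers*
$$(W_1,\dots,W_M)=(E,U_1,V_1,\dots,U_L,V_L,w).$$
The risk and the smoothed margin are
$$
\mathcal L(\theta)=\frac1n\sum_ie^{-y_if(\theta;x_i)},\qquad \phi(\theta)=\log\frac1{n\mathcal L(\theta)}\le\min_i y_if(\theta;x_i).
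$$

**Backpropagation.** A diagonal matrix $D_l$ is an *admissible gate* if its entries are $1$ where $z^l>0$, are $0$ where $z^l<0$, and lie in $[0,1]$ elsewhere. Put $\nu^L=w$ and $\nu^{l-1}=(I+V_lD_lU_l)^\top\nu^l$. The backpropagated gradient has components
$$
\begin{gathered}
\nabla_Ef=\nu^0x^\top,\qquad \nabla_{b_l}f=D_lV_l^\top\nu^l,\qquad \nabla_{U_l}f=(\nabla_{b_l}f)(h^{l-1})^\top,\\
\nabla_{V_l}f=\nu^l\sigma(z^l)^\top,\qquad\nabla_{c_l}f=\nu^l,\qquad \nabla_wf=h^L,\qquad\nabla_{c_{L+1}}f=1 .
\end{gathered}\tag{2}
$$
Let $\mathcal B(\theta;x)$ be the convex hull of these gradients over admissible gates. It is a conservative field (Bolte and Pauwels, 2021). That is, it is locally bounded, has closed graph, and along any absolutely continuous curve satisfies $\frac d{dt}f=\langle\zeta,\dot\theta\rangle$ for almost every $t$ and all $\zeta\in\mathcal B$. It contains $\partial f$, and the chain rule is preserved under smooth compositions and pointwise minima.

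**Gradient Flow.** GF is an absolutely continuous solution of $\dot\theta\in-\partial\mathcal L(\theta)$. Every GF is a *backpropagation flow*, by which we mean a solution of
$$
\dot\theta=\mathcal L(\theta)\,g,\qquad g\in\mathcal G(\theta):=\sum_ip_iy_i\mathcal B(\theta;x_i),\qquad p_i=\frac{e^{-y_if(\theta;x_i)}}{n\mathcal L(\theta)}.\tag{3}
$$
Along such a flow $\dot\phi=\mathcal L\|g\|^2$ almost everywhere. Also $\|\theta_t-\theta_0\|^2\le t\mathcal L(\theta_0)$, so the flow exists for all time.

**Homogenization and KKT Directions.** The homogenization of (1) is the plain network
$$
f_{\rm H}(\theta;x)=w^\top V_L\sigma\big(U_LV_{L-1}\cdots V_1\sigma(U_1Ex)\big).
$$
Its margin is $q_{\rm H}(\theta)=\min_iy_if_{\rm H}(\theta;x_i)$. By the AM–GM inequality,
$$q_{\max}:=\max_{\|u\|=1}q_{\rm H}(u)\le M^{-M/2}.$$
A unit vector $u$ is a *KKT direction* if $q_{\rm H}(u)>0$ and $\hat\theta=u/q_{\rm H}(u)^{1/M}$ is a KKT point of
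$$
\text{minimize }\|\theta\|^2\quad\text{subject to}\quad q_{\rm H}(\theta)\ge1.\tag{P}
$$
This means that $\hat\theta\in\sum_i\lambda_iy_i\partial f_{\rm H}(\hat\theta;x_i)$ for multipliers $\lambda_i\ge0$ supported on the samples of margin $1$.

**Strong Separability.** A network is *near-$M$-homogeneous* if, for some $C$, every training input and every $\zeta\in\partial f$,
$$
|\langle\zeta,\theta\rangle-Mf|+\|\zeta\|\le C(1+\|\theta\|)^{M-1},\qquad |f|\le C(1+\|\theta\|)^M.\tag{4}
$$
The network (1) is semialgebraic, locally Lipschitz and near-$M$-homogeneous (Lemma B.3), so the following result applies to it.

**Theorem 2.1** (Cai et al., 2025, Section 3). *There is a polynomial $p_a$ of degree at most $M-1$ with the following property. Suppose GF is strongly separable at some positive time, meaning $\phi(\theta_t)>p_a(\|\theta_t\|)$. Then*
$$
\mathcal L(\theta_t)\asymp\frac1{t(\log t)^{2-2/M}},\qquad\|\theta_t\|\asymp(\log t)^{1/M},\tag{5}
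$$
*the normalized margin $\min_iy_if(\theta_t;x_i)/\|\theta_t\|^M$ has a positive limit, and the curve $\theta_t/\|\theta_t\|$ has finite length from that time on.*

## 3 Implicit Bias of Gradient Flow

We first give a deterministic condition under which fitting the data leads to strong separability. It allows the skip connections to dominate, provided that each branch is able to reproduce its skip connection.

**Definition 1** (Absorbing matrix). A matrix $\bar U\in\mathbb R^{m\times d}$ *absorbs the identity at cost $\omega$* if for all $h_1,\dots,h_n\in\mathbb R^d$ there is $Y\in\mathbb R^{d\times m}$ with
$$\|Y\|\le\omega,\qquad Y\sigma(\bar Uh_i)=h_i\quad(i=1,\dots,n).$$

**Assumption 1** (Absorption condition). There are $K\ge2$, $\beta\ge(2K)^{7M}$ and a time $s$ at which:

- (A1) $\mathcal L(\theta_s)\le1/(en)$;
- (A2) $\|E\|,\|w\|\le K$, $\|U_l\|\le K\beta$, and each $V_l$ and each bias has norm at most $K/\beta$;
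- (A3) each $U_l$ is within distance $1$ of a matrix $\bar U_l$ that absorbs the identity at cost $K/\beta$.

Condition (A1) is weak separability up to a factor $e$. Unlike strong separability, its threshold does not depend on $\|\theta_s\|$.

**Path-Normalized Margin.** For $t\ge s$ and each weight layer, define
$$
R_k(t)=R_k(s)+\int_s^t\|\dot W_k\|,\qquad R_E(s)=R_w(s)=K,\quad R_{U_l}(s)=K\beta,\quad R_{V_l}(s)=2K/\beta .
$$
Let $P=\prod_kR_k$. We call $\phi/P$ the *path-normalized margin*. At time $s$ it is at least $2\Gamma$, where
$$\Gamma:=\frac1{2P(s)}=2^{-L-1}K^{-M}.$$

**Theorem 3.1** (Margin preservation). *Let a backpropagation flow satisfy Assumption 1. Then $\phi(\theta_t)\ge\Gamma P(t)$ for all $t\ge s$. Moreover, $\|\theta_t\|\to\infty$, $\|W_k\|^2/\|\theta_t\|^2\to1/M$ for every $k$, and*
$$\liminf_{t\to\infty}\frac{\phi(\theta_t)}{\|\theta_t\|^M}\ge\Gamma M^{-M/2}.$$

**Theorem 3.2** (Strong separability and KKT convergence). *Let GF satisfy Assumption 1. Then it is strongly separable at all large times, and (5) holds. The direction $\theta_t/\|\theta_t\|$ converges to a KKT direction $\theta_*$ with $q_{\rm H}(\theta_*)\ge\Gamma q_{\max}$. Furthermore,*
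$$
\frac{\sup_{\|x\|\le1}|f(\theta_t;x)-f_{\rm H}(\theta_t;x)|}{\min_iy_if(\theta_t;x_i)}\to0.\tag{6}
$$

Equation (6) says that, late in training, deleting all skip connections and biases changes the predictions by a vanishing fraction of the margin. Some condition beyond small risk is needed for this, at every width.

**Example 3.3** (A skip connection that persists). *Let $d_0=d=L=1$, let $m$ be arbitrary, and take the samples $(1,1)$ and $(-1,-1)$. For a nonempty open set of initializations, $\mathcal L(\theta_t)\to0$ but $f_{\rm H}(\theta_t;-1)=0$ for all $t$, and strong separability never holds.*

The proofs for this section are in Appendix B.

## 4 Absorption Condition

We now show that training from random initialization reaches Assumption 1. Let $\kappa(x,x')=2\,\mathbb E[\sigma(\xi^\top x)\sigma(\xi^\top x')]$, with $\xi$ standard Gaussian, be the arc-cosine kernel.

**Assumption 2** (Data and initialization). Let $\gamma\in(0,1]$ satisfy
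$$\sum_{i,j}p_ip_jy_iy_j\kappa(x_i,x_j)\ge\gamma^2\quad\text{for every probability vector }p.$$
The entries of $E$, $w$ and $U_l$ are independent centered Gaussians with variances $1$, $1/d$ and $2\beta^2/m$, respectively. All $V_l$ and all biases start at zero. For $\delta\in(0,1/2)$, $\Lambda=\log(2nL/\delta)$ and a sufficiently large absolute constant $C_0$,
$$
d\ge\max\{d_0,\ C_0L^2\Lambda^2/\gamma^4\},\qquad m\ge C_0\,nd\log(nd),\qquad\beta\ge(12d)^{7M}.
$$

A valid $\gamma$ exists for arbitrary labels whenever no two inputs are parallel. Indeed, the functions $\xi\mapsto\sigma(\xi^\top x_i)$ then have kinks on different hyperplanes and are linearly independent.

Setting the branch outputs to zero is common for residual networks without normalization (Zhang, Dauphin and Ma, 2019). The fan-in variance $2/d$ for $U_l$ corresponds to $\beta^2=m/d$. In that case the last requirement reads $m\ge d(12d)^{14M}$.

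The hidden representations move far during training and may come arbitrarily close to one another. The next lemma therefore assumes no separation between the points.

**Lemma 4.1** (Random branches absorb the identity). *Under Assumption 2, with probability at least $1-\delta/2$, every initial matrix $U_l$ absorbs the identity at cost $6\sqrt d/\beta$.*

**Theorem 4.2** (Implicit bias from random initialization). *Under Assumption 2, with probability at least $1-\delta$, every backpropagation flow from $\theta_0$ satisfies Assumption 1 with $K=6d$ at some time $s$. Consequently, for every GF from $\theta_0$:*

- *strong separability holds at all large times, and (5) and (6) hold;*
- *$\theta_t/\|\theta_t\|$ converges to a KKT direction $\theta_*$ of (P);*
- *$q_{\rm H}(\theta_*)\ge(12d)^{-M}q_{\max}$.*

At the time $s$ given by the proof, every branch still has Lipschitz constant at most $\gamma/(60L)$. The passage from the skip path to the plain network thus takes place after the data have been fit. The classifier generalizes throughout this passage.

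**Corollary 4.3** (Test error). *Let the samples be i.i.d., and suppose that $yF(x)\ge\gamma$ almost surely for some $F$ of norm one in the reproducing kernel Hilbert space of $\kappa$. Under Assumption 2, with probability at least $1-2\delta$, the classifiers $f(\theta_t;\cdot)$ for all $t\ge s$, and the limit $f_{\rm H}(\theta_*;\cdot)$, have test error at most*
$$3(12d)^M\sqrt{L/n}+\sqrt{\log(1/\delta)/(2n)} .$$

For fixed $L,d_0,\gamma,\delta$ one may take $d=O(\log^2n)$. The bound then tends to zero uniformly in $m$, $\beta$ and $t$. The proofs for this section are in Appendix C.

## 5 Implicit Bias of Gradient Descent

Consider GD with a constant stepsize and any choice of admissible gates:
$$\theta_{t+1}=\theta_t+\eta\mathcal L(\theta_t)g_t,\qquad g_t\in\mathcal G(\theta_t).$$

**Theorem 5.1** (Risk, margin and KKT convergence for GD). *On the event of Theorem 4.2 there is $\eta_0>0$, depending on the data and $\theta_0$, such that the following holds for $0<\eta\le\eta_0$. The risk tends to zero and $\|\theta_t\|\to\infty$. The normalized margin converges to a limit of at least $(12d)^{-M}q_{\max}$. Every limit point of $\theta_t/\|\theta_t\|$ is a KKT direction.*

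This is weaker than Theorem 4.2 in two respects: $\eta_0$ is not explicit, and we do not prove that the limit point is unique. The proof is in Appendix D. It combines Theorem 3.1 with the differential inclusion method of Davis et al. (2020), which Josz and Lai (2024) used for stability and Schechtman and Schreuder (2025) used for homogeneous networks.

## 6 Conclusion

Under Assumption 2, deep ReLU residual networks reach strong separability from random initialization, and GF converges to a KKT direction of the plain network. The mechanism is that each branch can reproduce its skip connection for as long as that connection matters. We do not know whether the scale $\beta$ can be made polynomial in the depth. Fan-in initialization with $m$ proportional to $d$, smooth activations, and normalization layers also remain open.

## A Proof Overview

Let $g_k$ be the component of $g$ in layer $k$. In a plain network, Euler's identity gives $\|W_k\|\|g_k\|\ge\phi$, which makes $\phi/P$ nondecreasing. In a residual block the identity fails for $U_l$ and $V_l$, and the defect is the contribution of the skip connection.

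For $V_l$ we repair it by testing the gradient against $V_l+Y$, where $Y$ reproduces the identity on the current hidden representations. The matrix $Y$ changes with time, but we never differentiate it, because we normalize by path lengths. The repair is accurate until $U_l$ has moved a distance comparable to $\beta$. By then the branch gain is of order $\beta^2$, and the skip connection is negligible.

For $U_l$ no repair is needed, since $\log R_{U_l}$ hardly changes while the skip connection is large. The total loss in $\log(\phi/P)$ over infinite time is at most $K^{O(L)}/\beta$.

## B Proofs for Section 3

### B.1 Forward and Backward Bounds

Throughout B.1–B.3, Assumption 1 holds and $t\ge s$. Put
$$G_l=R_{U_l}R_{V_l},\qquad H_l=R_EG_1\cdots G_l,$$
so that $P=R_wH_L$. Assign a scale to each bias $B$, and measure the biases in these scales:
$$
S(b_l)=R_{U_l}H_{l-1},\qquad S(c_l)=H_l\ \ (l\le L),\qquad S(c_{L+1})=P,\qquad\mu=\sum_B\frac{\|B\|}{S(B)} .
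$$
Let $f^\circ$ denote the network with its biases set to zero.

**Lemma B.1.** *For $\|x\|\le1$ and all admissible gates,*
$$
\begin{gathered}
\|V_l\|\|U_l\|\le G_l-K^2,\qquad\|h^l\|\le(1+\mu)H_l,\qquad\|\nu^l\|\le P/H_l,\qquad|f-f^\circ|\le\mu P,\\
\|\nabla_Bf\|\le P/S(B),\qquad\|\nabla_{W_k}f\|\le(1+\mu)P/R_k .
\end{gathered}
$$

*Proof.* We have $\|W_k\|\le R_k$, $\|V_l\|\le R_{V_l}-K/\beta$ and $R_{U_l}\ge K\beta$, which give the first bound. Hence block $l$ is $G_l$-Lipschitz and $\|I+V_lD_lU_l\|_{\rm op}\le G_l$. This bounds $\nu^l$.

Inserting $b_l$ and $c_l$ changes the output of block $l$ by at most
$$R_{V_l}\|b_l\|+\|c_l\|=H_l\Big(\frac{\|b_l\|}{S(b_l)}+\frac{\|c_l\|}{S(c_l)}\Big).$$
Induction on $l$ gives the bounds on $h^l$ and $f-f^\circ$. Since $h^{l-1}$ involves only earlier biases, it also gives $\|z^l\|\le(1+\mu)R_{U_l}H_{l-1}$. The gradient bounds now follow from (2). ∎

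### B.2 Layerwise Euler Inequalities

Define
$$
\varepsilon_E=\varepsilon_w=\mu,\qquad\varepsilon_{U_l}=\mu+\frac2{G_l},\qquad\varepsilon_{V_l}=\mu+\frac{2K\|U_l-\bar U_l\|}{\beta G_l}.
$$

**Lemma B.2.** *If $\mu\le1$, then for every $g\in\mathcal G(\theta)$ and every weight layer $k$,*
$$\phi-\varepsilon_kP\le R_k\|g_k\|\le2P,\tag{7}$$
$$\Big|\langle g_k,W_k\rangle-\sum_ip_iy_if(\theta;x_i)\Big|\le\Big(\mu+\frac2{\min_lG_l}\Big)P.\tag{8}$$

*Proof.* The upper bound in (7) follows from Lemma B.1. Fix a sample and admissible gates. Since $\sigma(z^l)=D_lz^l$,
$$
\langle\nu^l,h^l\rangle=\langle\nu^{l-1},h^{l-1}\rangle+\langle\nabla_{b_l}f,b_l\rangle+\langle\nabla_{c_l}f,c_l\rangle .
$$
Thus $f-\langle\nu^l,h^l\rangle$ is the sum of $\langle\nabla_Bf,B\rangle$ over the biases after block $l$. Each such term has absolute value at most $P\|B\|/S(B)$. By (2),
$$
\begin{aligned}
\langle\nabla_Ef,E\rangle&=\langle\nu^0,h^0\rangle,&\langle\nabla_{U_l}f,U_l\rangle&=\langle\nu^{l-1},h^{l-1}\rangle-\langle\nu^l,h^{l-1}\rangle,\\
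\langle\nabla_wf,w\rangle&=\langle\nu^L,h^L\rangle,&\langle\nabla_{V_l}f,V_l\rangle&=\langle\nu^l,h^l-c_l\rangle-\langle\nu^l,h^{l-1}\rangle .
\end{aligned}
$$
Moreover, $|\langle\nu^l,h^{l-1}\rangle|\le2P/G_l$. Averaging over gates and summing with coefficients $p_iy_i$ proves (8). Since $y_if(\theta;x_i)\ge\phi$ and $\|W_k\|\le R_k$, it also proves (7) for $E$, $w$ and $U_l$.

For $V_l$, apply (A3) to the $n$ current inputs of block $l$. This gives one matrix $Y$ with $\|Y\|\le K/\beta$ and $Y\sigma(\bar U_lh^{l-1})=h^{l-1}$ on all samples. Then $\|V_l+Y\|\le R_{V_l}$ and
$$
\langle\nabla_{V_l}f,V_l+Y\rangle=\langle\nu^l,h^l-c_l\rangle+\big\langle\nu^l,Y[\sigma(z^l)-\sigma(\bar U_lh^{l-1})]\big\rangle .
$$
The last term has absolute value at most
$$
\frac P{H_l}\cdot\frac K\beta\big(2H_{l-1}\|U_l-\bar U_l\|+\|b_l\|\big)\le P\Big(\frac{2K\|U_l-\bar U_l\|}{\beta G_l}+\frac{\|b_l\|}{S(b_l)}\Big).
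$$
No bias is counted twice, so $\langle\nabla_{V_l}f,V_l+Y\rangle$ is within $\varepsilon_{V_l}P$ of $f$. Averaging as before and applying Cauchy–Schwarz proves (7) for $V_l$. ∎

### B.3 Proof of Theorem 3.1

Let $A=(2K)^M$. Then
$$A\ge\max\{256,M,4K\},\qquad\Gamma\ge4/A,\qquad\beta\ge A^7.$$
Let $[s,T)$ be the maximal interval on which
$$\phi>\Gamma P\qquad\text{and}\qquad\varepsilon_{V_l}<\Gamma/4\ \text{ for all }l.\tag{9}$$
At time $s$ we have $\phi\ge2\Gamma P$ and $\varepsilon_{V_l}\le(MK+1)/\beta<\Gamma/4$. All these quantities are continuous, so $T>s$. We work on $[s,T)$, where (9) also gives $\mu<\Gamma/4$.

Introduce a new time variable $r\ge0$ by $r^2=2\int_s^t\mathcal LP$. Since $\dot R_k=\mathcal L\|g_k\|$, inequality (7) gives
$$\Gamma-\varepsilon_k\le\frac{d(R_k^2)}{d(r^2)}\le2.\tag{10}$$

**Step 1: growth of the layers.** Set $r_k=1$ for $E$ and $w$, $r_k=\beta$ for $U_l$, and $r_k=1/\beta$ for $V_l$. We claim that
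$$R_k^2\ge r_k^2+\frac\Gamma2r^2\ge\frac{(r_k+r)^2}A.\tag{11}$$
For $E$, $w$ and $V_l$ this follows from (9) and (10). When $r\ge1$, it follows that $G_l\ge\beta/\sqrt A$, so $\varepsilon_{U_l}\le\Gamma/2$. Hence
$$R_{U_l}^2\ge K^2\beta^2+\tfrac\Gamma2\max\{r^2-1,0\},$$
which proves (11) for $U_l$. From (10) and (11),
$$0\le d\log R_k\le\frac{2Ar\,dr}{(r_k+r)^2}.\tag{12}$$

**Step 2: size of the defects.** Let
$$Q(r)=(\beta+r)(\beta^{-1}+r),\qquad\psi(r)=\frac{1+r}{\beta Q(r)}.$$
Then $Q\ge(1+r)^2$ and $Q\ge\beta(\beta^{-1}+r)$. In particular $\psi\le1/\beta$.

By (11), $G_l\ge Q/A$. Also $S(B)\ge Q/A$ for every bias: this follows from (11) for $S(b_1)=R_{U_1}R_E$, and every other scale is at least $G_1$. Lemma B.1 gives $\|\dot B\|\le\mathcal LP/S(B)$, and $\mathcal LP\,dt=r\,dr$. Therefore
$$\|B\|\le\frac K\beta+A\int_0^r\frac{v\,dv}{Q(v)}\le\frac K\beta+A\log\Big(1+\frac r\beta\Big)\le\frac{A(1+r)}\beta.\tag{13}$$
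There are fewer than $M\le A$ biases, so $\mu\le A^3\psi$. By (10),
$$\|U_l-\bar U_l\|\le1+R_{U_l}-R_{U_l}(s)\le1+\sqrt2\,r.$$
Consequently
$$\varepsilon_E,\ \varepsilon_w,\ \varepsilon_{V_l}\le2A^3\psi,\qquad\varepsilon_{U_l}\le2A^3\psi+\frac{2A}Q.\tag{14}$$
In particular $\varepsilon_{V_l}\le2A^{-4}\le\Gamma/8$.

**Step 3: total loss of margin.** By (7) and (9),
$$
\frac d{dt}\log\phi\ge\sum_k\frac{\mathcal L\|g_k\|^2}\phi=\sum_k\frac{R_k\|g_k\|}\phi\,\frac{\dot R_k}{R_k}\ge\sum_k\Big(1-\frac{\varepsilon_k}\Gamma\Big)\frac{\dot R_k}{R_k}.
$$
Integration yields
$$\log\frac\phi P\ge\log(2\Gamma)-\frac1\Gamma\sum_k\int\varepsilon_k\,d\log R_k.\tag{15}$$
We use two elementary bounds:
$$
\int_0^\infty\frac{\psi\,dr}{\beta^{-1}+r}\le\int_0^\infty\frac{dr}{\beta^2(\beta^{-1}+r)^2}+\int_0^\infty\frac{dr}{\beta(1+r)^2}=\frac2\beta,
$$
$$
\int_0^\infty\frac{r\,dr}{Q(r)(\beta+r)^2}\le\int_0^\infty\frac{dr}{(\beta+r)^3}=\frac1{2\beta^2}.
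$$
Since $r/(r_k+r)^2\le1/(\beta^{-1}+r)$, these bounds together with (12) and (14) show that each integral in (15) is at most
$$8A^4/\beta+2A^2/\beta^2\le9A^4/\beta.$$
The subtracted term in (15) is therefore at most $3A^6/\beta\le3/A<\log(4/3)$. Hence $\phi\ge\frac32\Gamma P$. Both inequalities in (9) hold with uniform slack on $[s,T)$, so $T=\infty$.

**Step 4: asymptotics.** If $r$ were bounded, then $\theta$ would be bounded by (10) and (13). The integrand $\mathcal LP$ defining $r^2$ would then be bounded below, a contradiction. Thus $r\to\infty$. It follows that $R_k\asymp r$, $\mu\to0$, $G_l\to\infty$, and the biases are $O(\log r)$. By (8),
$$\frac{d\|W_k\|^2}{d(r^2)}=\frac{\langle g_k,W_k\rangle}P=\frac{\sum_ip_iy_if(\theta;x_i)}P+o(1).$$
The main term is independent of $k$ and is at least $\Gamma$. Hence $\|\theta\|\asymp r$ and $\|W_k\|^2/\|\theta\|^2\to1/M$. The last claim follows from $\phi\ge\Gamma P\ge\Gamma\prod_k\|W_k\|$. ∎

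### B.4 KKT Convergence

Let $\mathcal B_{\rm H}$ be the backpropagation field of the plain network, and define
$$\mathcal D(u)=\operatorname{conv}\bigcup_{i:\ y_if_{\rm H}(u;x_i)=q_{\rm H}(u)}y_i\mathcal B_{\rm H}(u;x_i).$$
This is a conservative field for $q_{\rm H}$. Euler's identity gives $\langle\zeta,u\rangle=Mq_{\rm H}(u)$ for $\zeta\in\mathcal D(u)$.

**Lemma B.3.**

1. *The bounds (4) hold for all $\zeta\in\mathcal B(\theta;x)$. Also $|f-f_{\rm H}|\le C(1+\|\theta\|)^{M-1}$, uniformly over $\|x\|\le1$.*
2. *If $\rho_j\to\infty$, unit vectors $u_j\to u$, and $g_j\in\mathcal G(\rho_ju_j)$, then every limit point of $g_j/\rho_j^{M-1}$ lies in $\mathcal D(u)$.*
3. *If $\|u\|=1$, $q_{\rm H}(u)>0$ and $\mathcal D(u)$ contains a multiple of $u$, then $u$ is a KKT direction.*

*Proof.* (1) Replacing $\sigma(z^l)$ by $D_lz^l$, with fixed gates, gives a polynomial $F_D(\theta)$ of degree at most $M$ with uniformly bounded coefficients. Its part of degree $M$ is $w^\top V_LD_LU_L\cdots V_1D_1U_1Ex$. Where the gates are admissible, $f=F_D$ and (2) equals $\nabla F_D$. Euler's identity for the part of degree $M$ gives (4).

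Next, $\rho^{-M}f(\rho u;x)$ is the network at $u$ with each skip connection multiplied by $\rho^{-2}$ and each bias multiplied by a negative integer power of $\rho$. It is uniformly Lipschitz in $1/\rho\in[0,1]$ for unit $u$, and it equals $f_{\rm H}(u;x)$ at $1/\rho=0$. This bounds $f-f_{\rm H}$.

(2) The preactivations of this rescaled network converge to those of the plain network at $u$. Limits of admissible gates are therefore admissible for the plain network. In $\rho_j^{1-M}\nabla F_D(\rho_ju_j)$ only the part of degree $M$ survives. Finally, $p_i\to0$ whenever $y_if_{\rm H}(u;x_i)>q_{\rm H}(u)$.

(3) The multiple must be $Mq_{\rm H}(u)u$. By homogeneity, it suffices to show that $\mathcal B_{\rm H}(u;x_i)\subseteq\partial f_{\rm H}(u;x_i)$. The backpropagated gradient is affine in each gate entry, so we may restrict to gates with entries in $\{0,1\}$. Let $s_l$ be the diagonal of $2D_l-I$.

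Write $h^l,z^l$ for the activations of the plain network. Since $f_{\rm H}(u;x_i)\ne0$, every $h^l$ is nonzero. Define successively
$$U_l^\epsilon=U_l+\frac{(z^l+\epsilon s_l-U_lh_\epsilon^{l-1})(h_\epsilon^{l-1})^\top}{\|h_\epsilon^{l-1}\|^2},$$
where $h_\epsilon^{l-1}$ is computed with the layers already perturbed. The new preactivations $z^l+\epsilon s_l$ have nonzero entries with signs $s_l$. The network is thus smooth near the perturbed parameter, which tends to $u$ as $\epsilon\downarrow0$. Its gradient tends to the prescribed one, which is therefore a Clarke subgradient. ∎

*Proof of Theorem 3.2.* By Theorem 3.1, $\phi(\theta_t)$ eventually exceeds any polynomial in $\|\theta_t\|$ of degree at most $M-1$. Theorem 2.1 then gives (5) and a limit direction $\theta_*$. Lemma B.3(1) gives (6) and $q_{\rm H}(\theta_*)\ge\Gamma M^{-M/2}\ge\Gamma q_{\max}$.

Write $\rho=\|\theta\|$, $u=\theta/\rho$ and $g^\perp=g-\langle g,u\rangle u$. By (4), $\langle g,u\rangle>0$ for large $t$. The length of the tail of $u$ is
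$$\int\frac{\|g^\perp\|}{\langle g,u\rangle}\,d\log\rho<\infty .$$
Since $\log\rho\to\infty$, the integrand tends to zero along some sequence of times tending to infinity. Along a subsequence, the bounded vectors $g/\rho^{M-1}$ converge to a multiple of $\theta_*$. Parts (2) and (3) of Lemma B.3 finish the proof. ∎

### B.5 Proof of Example 3.3

Write $u_j,v_j,b_j$ for the parameters of neuron $j$. Consider the open set
$$E>1,\qquad w>0,\qquad|c_1|<E,\qquad v_j>0,\qquad|b_j|<u_jE\quad\text{for all }j.$$
On it every neuron is active at $x=1$ and inactive at $x=-1$. Let $p_\pm$ be the weights of the two samples, and let primes denote time derivatives divided by $\mathcal L$. Then
$$
\begin{gathered}
E'=w\Big(1+p_+\sum_jv_ju_j\Big),\qquad c_1'=w(p_+-p_-),\\
v_j'=p_+w(u_jE+b_j),\qquad b_j'=p_+wv_j,\qquad u_j'=Eb_j',\\
w'=p_+\Big(E+c_1+\sum_jv_j(u_jE+b_j)\Big)+p_-(E-c_1).
\end{gathered}
$$
The quantities $E$, $w$, $v_j$, $E\pm c_1$ and $u_jE\pm b_j$ are all nondecreasing, so the set is forward invariant. Since $-\dot{\mathcal L}\ge\dot E^2\ge w(0)^2\mathcal L^2$, the risk tends to zero, and hence $\|\theta\|\to\infty$.

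However, $f_{\rm H}(\theta;-1)=w\sum_jv_j\sigma(-u_jE)=0$. The margin of the second sample is $w(E-c_1)-c_2=O(\|\theta\|^2)$, while $M=4$. The normalized margin therefore tends to zero, and Theorem 2.1 rules out strong separability. ∎

## C Proofs for Section 4

In this appendix $C$ denotes an absolute constant independent of $C_0$.

### C.1 Proof of Lemma 4.1

We use the small-ball method (Mendelson, 2015) and the identity $\sigma(z)-\sigma(-z)=z$, which also underlies the initialization of Balduzzi et al. (2017).

The rows of $U_l$ are $\sqrt{2\beta^2/m}\,\xi_j$, with $\xi_j$ independent standard Gaussian vectors. For $h_1,\dots,h_n\in\mathbb R^d$ and $\alpha\in\mathbb R^n$, put
$$F(\xi)=\sum_i\alpha_i\sigma(\xi^\top h_i),\qquad v=\sum_i\alpha_ih_i,$$
and suppose $v\ne0$. Since $F(\xi)-F(-\xi)=\xi^\top v$, symmetry gives
$$\Pr\big(|F(\xi)|\ge\|v\|/4\big)\ge\tfrac12\Pr\big(|\xi^\top v|\ge\|v\|/2\big)>0.3 .$$

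As $(\alpha,h,a)$ vary, the sets $\{\xi:F(\xi)\ge a\}$ are computed by a two-layer ReLU network with $nd+n+1$ parameters. They have VC dimension at most $Cnd\log(nd)$ (Bartlett et al., 2019). By the VC inequality, with probability at least $1-\delta/(2L)$, their empirical frequencies among the $\xi_j$ are all within $1/40$ of their probabilities.

Apply this to $F$ and $-F$. Simultaneously for all $(\alpha,h)$, at least $m/4$ rows satisfy $|F(\xi_j)|\ge\|v\|/4$. Therefore
$$\Big\|\sum_i\alpha_i\sigma(U_lh_i)\Big\|^2=\frac{2\beta^2}m\sum_jF(\xi_j)^2\ge\frac{\beta^2}{32}\Big\|\sum_i\alpha_ih_i\Big\|^2 ,$$
which is trivially true when $v=0$.

Thus $\sigma(U_lh_i)\mapsto h_i$ defines a linear map on the span of the feature vectors, with operator norm at most $6/\beta$. Extend it by zero on the orthogonal complement. The resulting matrix has rank at most $d$, so its Frobenius norm is at most $6\sqrt d/\beta$. A union bound over $l$ finishes the proof. ∎

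### C.2 Proof of Theorem 4.2

**Step 1: initialization.** Standard Gaussian estimates (Vershynin, 2018) give, with probability at least $1-\delta/4$,
$$\|E\|_{\rm op}\le3\sqrt d,\qquad\tfrac12\le\|w\|\le2,\qquad\|U_l\|_{\rm op}\le2\beta,\qquad\max_i|w^\top Ex_i|\le C\sqrt\Lambda .$$
In particular $\phi(\theta_0)\ge-C\Lambda$.

We next apply Bernstein's inequality twice, with total failure probability $\delta/4$. First, all $\langle Ex_i,Ex_j\rangle/d$ are within $C\sqrt{\Lambda/d}$ of $\langle x_i,x_j\rangle$. Second, given $E$, the quantity
$$\langle\sigma(U_LEx_i),\sigma(U_LEx_j)\rangle/(\beta^2d)$$
is an average of $m\ge d$ independent subexponential variables with mean $\kappa(Ex_i/\sqrt d,Ex_j/\sqrt d)$.

The kernel $\kappa$ is the product of the two norms and a $1$-Lipschitz function of the correlation. Hence all the displayed quantities are within $C\sqrt{\Lambda/d}\le3\gamma^2/4$ of $\kappa(x_i,x_j)$. At initialization, for every probability vector $p$,
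$$\Big\|\sum_ip_iy_i\sigma(U_LEx_i)\Big\|\ge\frac{\gamma\beta\sqrt d}2.\tag{16}$$
We work on these events and on the event of Lemma 4.1.

**Step 2: fitting the data.** Let $\ell(t)$ be the length of the trajectory up to time $t$, and put $\ell_0=\gamma/(200L\beta)$. While $\ell\le\ell_0$, every layer and bias is within $\ell_0$ of its initial value. If $\|h^{l-1}\|\le4\sqrt d$, then
$$\|h^l-h^{l-1}\|\le\ell_0(12\beta\sqrt d+\ell_0)+\ell_0\le14\beta\ell_0\sqrt d .$$
By induction on $l$, on each sample $\|h^l_i-E(0)x_i\|\le15L\beta\ell_0\sqrt d\le\sqrt d$ and $\|h^l_i\|\le4\sqrt d$. Hence
$$\|z_i^L(t)-z_i^L(0)\|\le30L\beta^2\ell_0\sqrt d+5\ell_0\sqrt d\le\gamma\beta\sqrt d/4 .$$
Using (16) and $\|w\|\ge1/4$,
$$\|g\|\ge\|g_{V_L}\|=\|w\|\Big\|\sum_ip_iy_i\sigma(z_i^L)\Big\|\ge\frac{\gamma\beta\sqrt d}{16}.$$
The risk is bounded below on the ball of radius $\ell_0$ about $\theta_0$, and $\dot\ell=\mathcal L\|g\|$. So $\ell$ reaches $\ell_0$ at a finite time $s$. Since $\dot\phi=\|g\|\dot\ell$,
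$$\phi(\theta_s)\ge-C\Lambda+\frac{\gamma^2\sqrt d}{3200L}\ge1 .$$

**Step 3: conclusion.** This is (A1). At time $s$ we also have $\|E\|\le3d+1$, $\|w\|\le3$ and $\|U_l\|\le2\beta\sqrt d+1$, while all $V_l$ and all biases have norm at most $1/\beta$. So (A2) holds with $K=6d$. Condition (A3) holds with $\bar U_l=U_l(0)$ by Lemma 4.1. Theorem 3.2 applies, with $\Gamma\ge4(12d)^{-M}$. ∎

### C.3 Proof of Corollary 4.3

By Cauchy–Schwarz, the sample almost surely satisfies the data condition of Assumption 2. Let $\mathcal F$ be the class of bias-free plain ReLU networks with $L+1$ weight matrices of Frobenius norm at most $1$. Golowich, Rakhlin and Shamir (2018, Theorem 1) bound its Rademacher complexity on the unit ball by
$$\big(\sqrt{2(L+1)\log2}+1\big)/\sqrt n\le3\sqrt{L/n}.$$

We claim that $f^\circ(\theta_t;\cdot)/P(t)\in\mathcal F$ for $t\ge s$. Represent each skip connection by $2d$ additional neurons, using $h=\sigma(h)-\sigma(-h)$. The neurons $(u_j,v_j)$ of block $l$ then satisfy
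$$\sum_j\|u_j\|\|v_j\|\le2d+\|U_l\|\|V_l\|\le G_l$$
by Lemma B.1. After rescaling each neuron so that $\|u_j\|=\|v_j\|$, this sum equals the product of the two Frobenius norms. Merging adjacent linear maps and normalizing each layer proves the claim.

By (9) and Lemma B.1, $|f-f^\circ|\le\Gamma P/4$. Thus $yf^\circ/P\ge3\Gamma/4$ on the training set, whereas $yf^\circ/P\le\Gamma/4$ at every point misclassified by $f$. Apply the standard Rademacher bound to the ramp loss between these two levels, which is $2/\Gamma$-Lipschitz. With probability at least $1-\delta$, simultaneously for all $t\ge s$,
$$\Pr\big(yf^\circ(\theta_t;x)/P\le\Gamma/4\big)\le\frac{12}\Gamma\sqrt{\frac Ln}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$
This gives the bound at finite times.

Finally, $P\asymp\|\theta_t\|^M$ and $f^\circ(\theta_t;x)/\|\theta_t\|^M\to f_{\rm H}(\theta_*;x)$. Every point with $yf_{\rm H}(\theta_*;x)\le0$ therefore lies in the displayed event for all large $t$. Fatou's lemma gives the bound for the limit. ∎

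## D Proofs for Section 5

*Proof of Theorem 5.1.* Assume $\eta\le1$, and write $\rho_t=\|\theta_t\|$ and $u_t=\theta_t/\rho_t$.

**Step 1: the limiting inclusion.** On the unit sphere, let $\mathcal T(u)=\mathcal D(u)-Mq_{\rm H}(u)u$ be the tangential part of $\mathcal D(u)$. The chain rule shows that solutions of
$$\dot u\in\mathcal T(u)\tag{17}$$
satisfy $\frac d{dt}q_{\rm H}(u)=\|\dot u\|^2$.

Call $u$ critical if $0\in\mathcal T(u)$. The critical set is semialgebraic, so it has finitely many components, each connected by rectifiable paths. Along such a path $\frac d{dt}q_{\rm H}=Mq_{\rm H}\langle u,\dot u\rangle=0$. Hence there are finitely many critical values.

Fix $a>0$. If $q_{\rm H}(u_t)\ge a$ and $\rho_t$ is large, Lemma B.3(1) gives
$$\mathcal L(\theta_t)\le e^{-a\rho_t^M/2},\qquad\langle g_t,\theta_t\rangle\ge a\rho_t^M/2,\tag{18}$$
so the norm increases at this step. Put $\tau_t=\eta\mathcal L(\theta_t)\rho_t^{M-2}$ and $\zeta_t=g_t/\rho_t^{M-1}$. The vectors $\zeta_t$ are bounded, and
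$$u_{t+1}=u_t+\tau_t\big(\zeta_t-\langle\zeta_t,u_t\rangle u_t\big)+O(\tau_t^2).$$
As $\rho_t\to\infty$, uniformly in $\eta$, we have $\tau_t\to0$. The distance from $(u_t,\zeta_t)$ to the graph of $\mathcal D$ also tends to zero, by Lemma B.3(2).

We use the standard closure theorem for differential inclusions (Aubin and Cellina, 1984, Chapter 1). For a locally bounded field with closed graph and convex values, a uniform limit of equi-Lipschitz curves whose position–velocity pairs approach the graph is a solution. Together with the Arzelà–Ascoli theorem, this gives:

(∗) Take segments of GD sequences whose initial norms tend to infinity and whose steps all start in $\{q_{\rm H}(u)\ge a\}$. Interpolate their directions with time steps $\tau_t$. A subsequence converges locally uniformly to a solution of (17) on any common time interval.

**Step 2: a barrier.** Let $a'>a>0$, where $a'$ is not a critical value. We claim that there is $\bar\rho$, independent of $\eta$, such that a GD sequence with $\rho_t\ge\bar\rho$ and $q_{\rm H}(u_t)\ge a'$ never has $q_{\rm H}(u)<a$ afterward.

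Suppose not. Take counterexamples with $\rho_t\to\infty$. In each, keep the segment that ends at the first drop below $a$ and starts at the last preceding index with $q_{\rm H}\ge a'$. By (18), the initial norms of these segments tend to infinity. Their interpolated durations are bounded below, because $q_{\rm H}$ is Lipschitz and the speeds are bounded.

By (∗), some solution of (17) starts at level $a'$ and stays in $\{q_{\rm H}\le a'\}$ for a positive time. Since $\frac d{dt}q_{\rm H}=\|\dot u\|^2$, this solution is constant. Then $a'$ is a critical value, a contradiction. We enlarge $\bar\rho$ so that (18) holds beyond it.

**Step 3: reaching the barrier.** Let $q_0=\Gamma M^{-M/2}$ and $a=q_0/2$, and choose a noncritical $a'\in(a,q_0)$. By Theorems 4.2 and 3.1, every backpropagation flow from $\theta_0$ enters the open set
$$\Omega=\{\theta:\ \|\theta\|>\bar\rho,\ q_{\rm H}(\theta/\|\theta\|)>a'\}.$$
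Suppose GD sequences from $\theta_0$ with stepsizes $\eta_j\to0$ all avoided $\Omega$. Interpolate them with time steps $\eta_j$ and apply the closure theorem, stopping at the boundary of a large ball. The bound $\|\theta_t-\theta_0\|^2\le t\mathcal L(\theta_0)$ for flows shows that, on any fixed time interval, the stopping is eventually inactive. A subsequence therefore converges locally uniformly on $[0,\infty)$ to a backpropagation flow avoiding $\Omega$, a contradiction. Hence GD enters $\Omega$ for all sufficiently small $\eta$.

**Step 4: convergence.** After entering $\Omega$, the sequence satisfies $q_{\rm H}(u_t)\ge a$ and (18) forever. If $\rho_t$ were bounded, then
$$\rho_{t+1}^2-\rho_t^2\ge\eta\mathcal L(\theta_t)\,a\rho_t^M$$
would be bounded below by a positive constant, which is impossible. Thus $\rho_t\to\infty$ and $\mathcal L(\theta_t)\to0$. Since $\log(\rho_{t+1}/\rho_t)=O(\tau_t)$, we also have $\sum_t\tau_t=\infty$.

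If the lower and upper limits of $q_{\rm H}(u_t)$ differed, Step 2 applied to two levels between them would give a contradiction. So $q_{\rm H}(u_t)$ converges, and its limit is at least $q_0/2\ge(12d)^{-M}q_{\max}$. The normalized margin has the same limit by Lemma B.3(1).

Finally, suppose $u_{t_j}\to u$ with $t_j\to\infty$. Applying (∗) to the tails starting at $t_j$ gives a solution of (17) from $u$ along which $q_{\rm H}$ is constant. This solution is stationary, so $0\in\mathcal T(u)$. By Lemma B.3(3), $u$ is a KKT direction. ∎
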